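# Short Proofs for Stationarity Testing of Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and So proved three main theorems on testing approximate stationarity of piecewise affine (PA) functions: the test is computationally hard, the Clarke sum rule is exact precisely for compatible polytopes, and near-stationarity can be certified in oracle-polynomial time. We give short, self-contained proofs of all three. One function built from a 3SAT instance proves hardness for both subdifferentials and both input formats. The sum rule follows from the unique decomposition of a vertex of a Minkowski sum. For the third theorem, we replace the original algorithm by one that only compares numbers and solves linear equations. The proofs also give slightly more: hardness for every fixed tolerance, a larger detection radius, and at most $d+1$ oracle calls in dimension $d$.

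**Keywords:** Piecewise Affine Functions; Clarke Subdifferential; NP-Hardness; Minkowski Sums; Stopping Rules

## 1 Introduction

Stationarity of a smooth function can be checked by evaluating one gradient. At a kink of a PA function $f$, the corresponding condition is $0\in\partial f(x)$, where the Clarke subdifferential $\partial f(x)$ is the convex hull of the slopes that occur near $x$. A short formula for $f$ may have exponentially many slopes, and cancellation may prevent some of its apparent slopes from occurring at all.

**Motivation.** A stopping rule for the subgradient method needs such a test. Tian and So [13] determined how hard the test is, when its natural relaxation is exact, and how to apply it at a point that is only close to a stationary one. Our purpose is to obtain these answers with less machinery.

### 1.1 Our Results

The introduction of [13] presents three theorems, and we prove each at full strength. Throughout, $h$ and $g$ are convex PA functions on $\mathbb R^d$.

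**Hardness** (Theorem 3.1; cf. [13, Theorems 3.1 and 3.4]). Testing Fréchet $\varepsilon$-stationarity is strongly co-NP-hard, and testing Clarke $\varepsilon$-stationarity is strongly NP-hard. The Clarke statement is given in [13] for $\varepsilon<1/2$. A rescaling covers every fixed $\varepsilon\ge0$.

**Subdifferential Sum Rule** (Theorem 4.2; cf. [13, Theorem 4.11]). The equality $\partial(h-g)(x)=\partial h(x)-\partial g(x)$ is equivalent to compatibility of the two polytopes on the right, and also to a condition on their tangent cones.

**Rounding and Finite Termination** (Theorem 5.1 and Corollary 5.2; cf. [13, Theorem 5.8 and Remark 5.6]). An exact stationarity test can be turned, in polynomial time, into a test that succeeds at all points near a stationary one. We solve the problem posed in [13] by a different algorithm, with almost three times the detection radius.

### 1.2 Our Techniques

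**Computational Complexity.** The proofs in [13] start from two problems, norm maximization over parallelotopes and 3SAT. Each then needs a "seesaw" gadget to pass from Fréchet to Clarke stationarity. We append one unit clause, on a new variable $x_0$, to a 3SAT instance. The usual min–max encoding $F$ of the enlarged instance either vanishes identically or equals $x_0$ on an open cone. The hard functions are then $-F$ and $x_0-F$, and each is written in both input formats in one line.

**Subdifferential Sum Rule.** The proof in [13] combines a formula for essentially active indices, a perturbation argument with two cases, and Gordan's alternative. We read off the gradients of $h-g$ in generic directions. Both equivalences then become statements about unique decompositions in a Minkowski sum.

**Rounding and Finite Termination.** The algorithm in [13] solves quadratic programs over polyhedra defined by three margins, repeatedly halving a scale parameter. Its analysis needs an inductive convexity proof, three cases for the scale, and a bound on the number of halvings. Two observations remove these steps. First, the unknown active set is an initial segment of the sorted slacks. Second, projecting onto an affine subspace through the target cannot increase the distance to the target, so no inequality constraints are needed.

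### 1.3 Related Work and Organization

**Complexity of Testing Solutions.** Bolte et al. [1, Theorem 4] encode Boolean formulas by ReLU networks to show that detecting nondifferentiability is NP-hard. A close variant of our $-F$ appears in the Max-Min reduction of [13]; see also [12]. Yuhan Ye [15] proves W[1]-hardness in the dimension, which our reduction does not give. That proof treats both formats by a reduction from Clique, using products of polygons, a volume comparison, and the seesaw gadget on an extra coordinate. Our simplification is to treat the extra coordinate as one more clause.

**Subdifferential Calculus.** Compatibility was introduced in [13]. Formula (4) below is the polyhedral case of the classical Demyanov difference [3], and it also appears as [15, Lemma 2.5]. Lemma 4.3 is standard polytope theory; see [4]. We prove both, and claim only the short deduction of the theorem from them.

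**Finite Termination.** Rounding to a point with the same active set as the target is the strategy of [12, 13]; see [7] for active-set identification in general. Projecting onto a guessed affine hull is a classical way to terminate interior-point methods [8, 14]. We show that this projection alone suffices for nested sums and maxima.

**Organization.** Section 2 fixes notation. Sections 3–5 prove the three theorems and can be read independently.

## 2 Preliminaries

Norms are Euclidean and $\mathbb B$ is the closed unit ball. We write $A\pm B=\{a\pm b:a\in A,\ b\in B\}$.

**Nonsmooth Analysis.** A continuous function is PA if at every point it agrees with a member of a fixed finite family of affine functions. Its Clarke and Fréchet subdifferentials are
$$\partial f(x)=\operatorname{conv}\{\lim_k\nabla f(x_k):x_k\to x\},\qquad
\widehat\partial f(x)=\{s:s^\top u\le f'(x;u)\text{ for all }u\}.$$
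The first set uses all sequences along which the gradients exist and converge. A point $x$ is *$\varepsilon$-stationary* if $0\in\partial f(x)+\varepsilon\mathbb B$. These points form a closed set, because $\partial f$ has a closed graph [2, Proposition 2.1.5].

**Polyhedral Geometry.** A polytope $A$ is the convex hull of its finite set $\operatorname{ext}A$ of extreme points, or vertices. A vector $u$ *exposes* $a\in A$ if $a$ is the only maximizer of $u^\top(\cdot)$ on $A$. The vertices are exactly the exposed points. The support function of $A$ is $\sigma_A(u)=\max_{a\in A}u^\top a$, and its tangent cone at $a\in A$ is $\mathcal T_A(a)=\mathbb R_+(A-a)$.

**Piecewise Affine Functions.** A convex PA function $h$ is a finite maximum of affine functions [10, Theorem 2.49], and $\partial h(x)$ is the convex hull of the slopes of those attaining the maximum at $x$. The others can be ignored near $x$, so
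$$h(x+u)=h(x)+\sigma_{\partial h(x)}(u)\quad\text{for all small }u.\tag{1}$$

We use the two input formats of [13]. A *Max-Min form* is an expression $\max_i\min_{j\in M_i}\alpha_j$ with affine $\alpha_j$. A *DC form* is a difference $h-g$ of two *$n$-MC* (multi-composite) expressions, each of the shape
$$\sum_{j_n\le J_n}\max_{i_n\le I_n}\cdots\sum_{j_1\le J_1}\max_{i_1\le I_1}\alpha_{i_1,j_1,\dots,i_n,j_n},$$
with all the affine functions $\alpha$ listed in the input.

## 3 Computational Complexity

### 3.1 DC and Max-Min Representations

**Theorem 3.1** (Hardness; cf. [13, Theorems 3.1 and 3.4]). *Fix $\varepsilon\ge0$ and $n\ge2$. For integer input $f$ in Max-Min form, and likewise in DC form with $n$-MC components:*

*(a) deciding whether $0\in\widehat\partial f(0)+\varepsilon\mathbb B$ is strongly co-NP-hard;*

*(b) deciding whether $0\in\partial f(0)+\varepsilon\mathbb B$ is strongly NP-hard.*

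### 3.2 Proof of Theorem 3.1

We reduce from the NP-complete problem 3SAT [5]. Take clauses $C_1,\dots,C_m$ in variables $x_1,\dots,x_k$, and add the clause $C_0=x_0\vee x_0\vee x_0$ in a new variable. Identify the literals $x_j$ and $\neg x_j$ with the linear forms $x_j$ and $-x_j$ on $\mathbb R^{k+1}$. If $C_i$ has literals $\ell_{i1},\ell_{i2},\ell_{i3}$, put
$$c_i=\max\{0,\ell_{i1},\ell_{i2},\ell_{i3}\},\qquad F=\min_{0\le i\le m}c_i.$$
The function $F$ is nonnegative and positively homogeneous.

If $F(x)>0$, every clause has a positive literal, so declaring $x_j$ true exactly when $x_j>0$ satisfies the instance. Conversely, encode a satisfying assignment by $y_1,\dots,y_k\in\{2,-2\}$ and put $y_0=1$. Then $c_0(y)=1<2=c_i(y)$ for $i\ge1$, so $F=x_0$ near $y$. Hence
$$\begin{aligned}
\text{unsatisfiable}&\ \Longrightarrow\ F\equiv0,\\
\text{satisfiable}&\ \Longrightarrow\ F=x_0\text{ near }ty\text{ for every }t>0.
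\end{aligned}\tag{2}$$

(a) Take $f=-F$. By homogeneity, $s\in\widehat\partial f(0)$ means that $s^\top x\le-F(x)$ for all $x$. Since $F\ge0$, this holds exactly when $s=0$ and $F\equiv0$. By (2), $\widehat\partial f(0)$ is $\{0\}$ for an unsatisfiable instance and is empty otherwise.

(b) Take $f=K(x_0-F)$ for a fixed integer $K>\varepsilon$. For an unsatisfiable instance, $f=Kx_0$, whose only subgradient has norm $K>\varepsilon$. For a satisfiable one, $\nabla f(ty)=0$ for all $t>0$, so $0\in\partial f(0)$.

It remains to write these functions in the required formats. We have
$$-F=\max_i\min\{0,-\ell_{i1},-\ell_{i2},-\ell_{i3}\}
=\max_i\sum_{j\ne i}c_j-\sum_jc_j.\tag{3}$$
These are a Max-Min form and a difference of 2-MC expressions. One-term sums and maxima raise the depth to $n$. To obtain $x_0-F$, add $x_0$ to every entry of the first form, or replace $c_0$ in the last sum by $c_0-x_0=\max\{-x_0,0,0,0\}$. Multiplying all entries by $K$ gives the function in (b). All expressions have polynomial size and coefficients bounded by $K$, so the hardness is strong. ∎

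## 4 Sum Rule and Compatibility

### 4.1 Validity of the Exact Sum Rule

**Definition 4.1** (cf. [13, Definition 4.6]). Polytopes $A,B$ are *compatible* if, for all $(a,b)\in A\times B$,
$$a-b\in\operatorname{ext}(A-B)\ \Longrightarrow\ a+b\in\operatorname{ext}(A+B).$$

**Theorem 4.2** (Sum rule; cf. [13, Theorem 4.11]). *Let $h,g$ be convex PA functions, let $x\in\mathbb R^d$, and put $A=\partial h(x)$ and $B=\partial g(x)$. These conditions are equivalent:*

*(a) $\partial(h-g)(x)=A-B$;*

*(b) $A$ and $B$ are compatible;*

*(c) $\mathcal T_A(a)\cap(-\mathcal T_B(b))=\{0\}$ for all $(a,b)\in A\times B$ with $a-b\in\operatorname{ext}(A-B)$.*

### 4.2 Proof of Theorem 4.2

**Lemma 4.3.** *For polytopes $A,B$ and $(a,b)\in A\times B$, these conditions are equivalent:*

*(i) $a+b$ is a vertex of $A+B$;*

*(ii) some vector exposes both $a$ in $A$ and $b$ in $B$;*

*(iii) $a$ and $b$ are vertices, and no other pair in $A\times B$ has sum $a+b$.*

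*Proof.* A vector exposing $a+b$ in $A+B$ also exposes it in the subsets $A+b$ and $a+B$, so (i) implies (ii). If $u$ is as in (ii), every other pair has $u^\top(a'+b')<u^\top(a+b)$, which gives (iii). Finally, assume (iii) and let $a+b$ be the midpoint of $a_1+b_1$ and $a_2+b_2$, with $(a_i,b_i)\in A\times B$. Uniqueness gives $a=(a_1+a_2)/2$ and $b=(b_1+b_2)/2$. Since $a,b$ are vertices, $a_1=a_2$ and $b_1=b_2$, proving (i). ∎

*Proof of Theorem 4.2.* Put $\varphi=\sigma_A-\sigma_B$, and consider the finite set
$$D=\{a-b:(a,b)\in A\times B,\ a+b\in\operatorname{ext}(A+B)\}.$$
Call $u$ *generic* if it exposes a vertex $a$ of $A$ and a vertex $b$ of $B$. Every $u$ outside finitely many hyperplanes is generic. Near a generic $u$, the function $\varphi$ is linear with slope $a-b$. By Lemma 4.3, these slopes form exactly $D$.

There are no other gradients. Indeed, by (1), the increment $\varphi(u+v)-\varphi(u)$ agrees for small $v$ with a positively homogeneous function of $v$. If $\varphi$ is differentiable at $u$, it is therefore affine near $u$, and has the same gradient at a generic point. Since gradients of $\varphi$ are constant along open rays from the origin, (1) gives
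$$\partial(h-g)(x)=\partial\varphi(0)=\operatorname{conv}D.\tag{4}$$

As $D\subseteq A-B$, condition (a) says that every vertex of $A-B$ lies in $D$. Let $a-b$ be such a vertex, with $(a,b)\in A\times B$. By Lemma 4.3 for $A$ and $-B$, both $a$ and $b$ are vertices and no other pair has difference $a-b$. Consequently,
$$\begin{aligned}
a-b\in D&\iff a+b\in\operatorname{ext}(A+B)\\
&\iff\text{no }v\ne0\text{ has }a+v\in A\text{ and }b-v\in B\\
&\iff\mathcal T_A(a)\cap(-\mathcal T_B(b))=\{0\}.
\end{aligned}$$
The second equivalence is Lemma 4.3(iii). The third follows by scaling $v$, because $A-a$ and $b-B$ are convex and contain $0$. Applying this chain to every vertex of $A-B$ proves (a) ⇔ (b) ⇔ (c). ∎

## 5 Rounding and Finite Termination

### 5.1 Testing Oracle and Problem Setup

Let $f=h-g$, where $h,g$ are rational $n$-MC expressions and $n$ is part of the input. We have an oracle that decides whether a rational point is $\varepsilon$-stationary for $f$.

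View the two expressions as trees with affine leaves, sum nodes and max nodes. Let $v_p$ be the function computed at node $p$. A *branch* is a pair $e=(p,c)$ consisting of a max node and one of its children. Its *slack* is $s_e=v_p-v_c\ge0$. Define
$$I(y)=\{e:s_e(y)=0\},\qquad\gamma(y)=\min_{e\notin I(y)}s_e(y)\in(0,\infty].$$
The branches in $I(y)$ are *active* at $y$. Every max node has at least one.

Evaluate both trees with each leaf replaced by the norm of its slope, and let $R$ be the larger result. By induction, every $v_p$ is $R$-Lipschitz, so every slack is $2R$-Lipschitz. The separation radius of [13] is $\delta_{\rm sep}(y)=\gamma(y)/(12R)$, read as $\infty$ if $R=0$.

### 5.2 The Algorithm

A *selection* is a choice of one branch at each max node. Replacing every maximum by its selected argument turns each $v_p$ into an affine function $\lambda_p$. Given a selection and a set $J$ of branches, define the possibly empty affine subspace
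$$L(J)=\{z:\lambda_p(z)=\lambda_c(z)\text{ for all }(p,c)\in J\}.$$

> **Algorithm 1.** Input: $h,g$, a point $w\in\mathbb Q^d$, and rationals $\varepsilon\ge0$, $\delta>0$.
>
> 1. Choose a selection contained in $I(w)$.
> 2. For each value $\tau$ among the slacks at $w$, let $J_\tau=\{e:s_e(w)\le\tau\}$. If $L(J_\tau)\ne\emptyset$, compute the orthogonal projection of $w$ onto it.
> 3. If some projection $z$ satisfies $\|z-w\|\le\delta$ and is accepted by the oracle, return **True** and $z$. Otherwise return **False**.

**Theorem 5.1** (Robust testing; cf. [13, Theorem 5.8]). *Algorithm 1 runs in oracle-polynomial time and needs at most $d+1$ oracle calls. An answer True comes with a rational $\varepsilon$-stationary point within distance $\delta$ of $w$. The answer is True whenever some $\varepsilon$-stationary $y\in\mathbb R^d$ satisfies*
$$\|w-y\|\le\delta\qquad\text{and}\qquad4R\|w-y\|<\gamma(y).\tag{5}$$
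*In particular, False certifies that $\|w-y\|>\min\{\delta,\delta_{\rm sep}(y)\}$ for every $\varepsilon$-stationary $y$.*

If rational iterates converge to an $\varepsilon$-stationary point, then (5) eventually holds. This gives the stopping rule of [13, Corollary 5.10]. The introduction of [13] states the result with a uniform radius, and we prove that form too.

**Corollary 5.2** (Uniform radius; cf. [13, Remark 5.6]). *There is an oracle-polynomial-time test with the same guarantee for True and the following guarantee for False. For every $\rho>0$ there is $\delta^*>0$, depending only on $h,g,\varepsilon,\rho$, such that False implies $\|w-y\|>\min\{\delta,\delta^*\}$ for all $\varepsilon$-stationary $y\in\rho\mathbb B$.*

### 5.3 Proofs of Theorem 5.1 and Corollary 5.2

**Lemma 5.3.** *Let $J=I(y)$, and fix a selection contained in $J$. Then $y\in L(J)$, and every $z\in L(J)$ with $I(z)\subseteq J$ satisfies $\partial f(z)=\partial f(y)$.*

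*Proof.* The selected branches are active at $y$, so $\lambda_p(y)=v_p(y)$ at every node. Hence $y\in L(J)$.

We also have $v_p(z)=\lambda_p(z)$ at every node, by induction from the leaves. Leaves and sums are immediate. At a max node, take $(p,c)\in I(z)\subseteq J$. Then
$$v_p(z)=v_c(z)=\lambda_c(z)=\lambda_p(z).$$
The equations of $L(J)$ now say that every branch in $J$ is active at $z$. Thus $I(z)=I(y)$.

Under a small displacement, the increment of a max node is the largest increment of its active children. Induction therefore gives $v_p(z+u)-v_p(z)=v_p(y+u)-v_p(y)$ for all nodes and all small $u$. So $f$ has the same local increments at $z$ and $y$, and hence the same subdifferential. ∎

*Proof of Theorem 5.1.* Step 3 verifies every answer True. Suppose that $y$ is $\varepsilon$-stationary and satisfies (5). Put $r=\|w-y\|$ and $J=I(y)$. Slacks are $2R$-Lipschitz and $\gamma(y)>4Rr$, so
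$$J=\{e:s_e(x)\le2Rr\}\qquad\text{whenever }\|x-y\|\le r.\tag{6}$$
Taking $x=w$ shows that $I(w)\subseteq J$, and that $J=J_\tau$ for $\tau=\max_{e\in J}s_e(w)$. By Lemma 5.3, $y\in L(J)$. The algorithm thus computes the projection $z$ of $w$ onto $L(J)$, and Pythagoras gives
$$\|w-z\|^2+\|z-y\|^2=r^2.$$
Hence $\|w-z\|\le\delta$ and $\|z-y\|\le r$. By (6), $I(z)\subseteq J$, so Lemma 5.3 shows that $z$ is $\varepsilon$-stationary. The algorithm returns True.

For the running time, each $\lambda_p$ is the sum of a subset of the leaves, and $v_p(w)=\lambda_p(w)$. All these data therefore have polynomial bit length. There is at most one projection per branch. To project onto $\{z:Mz=b\}$, solve $MM^\top\mu=b-Mw$ and put $z=w+M^\top\mu$; this system is inconsistent exactly when the subspace is empty. Rational linear systems can be solved in polynomial time by Gaussian elimination [11, Theorem 3.3].

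Finally, the subspaces $L(J_\tau)$ are nested. At most $d+1$ of them are distinct and nonempty, so there are at most $d+1$ points to test. ∎

*Proof of Corollary 5.2.* Let $N$ be the number of branches and $S$ the closed set of $\varepsilon$-stationary points.

If $\delta$ has fewer than $2^N$ bits, then $\delta>\delta_0:=2^{-2^N}$, and we run Algorithm 1. It returns True at every rational point of the open set
$$\bigcup_{y\in S}\{w:\|w-y\|<\delta_0,\ 4R\|w-y\|<\gamma(y)\}.$$
This set contains the compact set $S\cap\rho\mathbb B$. It therefore contains $(S\cap\rho\mathbb B)+\delta^*\mathbb B$ for some $\delta^*>0$ independent of $\delta$.

Otherwise the input has at least $2^N$ bits, so we can afford to try every set $J$ of branches that contains a selection. For each, choose such a selection, project $w$ onto $L(J)$ if it is nonempty, and apply Step 3. If $S\neq\emptyset$, let $y\in S$ be nearest to $w$ and consider $J=I(y)$. By continuity and Lemma 5.3, all points of $L(J)$ near $y$ lie in $S$. Thus $y$ locally minimizes the distance to $w$ on $L(J)$, so it is the projection. Hence False means that no point of $S$ is within distance $\delta$ of $w$. ∎

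## 6 Closing Remarks

Lemma 5.3 preserves the local increments of $h$ and $g$ separately. As with the algorithm of [13], Algorithm 1 therefore also works with an oracle for Fréchet stationarity, local minimality (cf. [9]), or DC-criticality (cf. [6]). We have not revisited the secondary results of [13] on membership in NP and co-NP, zonotopes, or applications.
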